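# Exact Limits of the Oracle Property of One-Step Group SCAD with a Polynomial Basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** With $K$ polynomial basis functions and $N$ observations, the one-step group SCAD estimator for varying coefficient models is known to have the oracle property when $K^3/N\to0$. We determine how large $K$ can be, for random observation times, boundedly many visits per subject, and bounded covariates whose law is regular at the ends of the time interval. If $K^2/N\to\infty$ and $K^2=O(N\log N)$, the smallest eigenvalue of the Gram matrix is $\exp\{-(\Gamma+o_p(1))K^2/N\}$, where $\Gamma$ is an explicit maximum over subspaces of the covariate space. Now let $K^2/(N\log N)\to\kappa\in(0,\infty)$, let the coefficients be Lipschitz, and let the errors have a Gaussian component. Some vanishing penalty level gives the oracle property if $\kappa<1/\max(\Gamma,2\Gamma_{\rm or})$, and none does if the inequality is reversed. Here $\Gamma_{\rm or}$ is the constant of the true submodel. The oracle estimator keeps its rate for all $\kappa<1/(2\Gamma_{\rm or})$, so irrelevant covariates alone can make the procedure fail.

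*Key words and phrases:* Blaschke–Potapov product, Gram matrix, one-step gSCAD, oracle property, polynomial basis, varying coefficient.

## 1. Introduction

In a longitudinal study, a response $Y_{ij}$ and a covariate vector $X_{ij}=X_i(t_{ij})\in\mathbb R^L$ are recorded for subject $i$ at times $t_{ij}\in[0,1]$, where $1\le i\le n$ and $1\le j\le n_i$. The varying coefficient model for these $N=\sum_in_i$ observations is

$$Y_{ij}=X_{ij}^\top\beta(t_{ij})+\epsilon_i(t_{ij}).\tag{1.1}$$

Variable selection amounts to deciding which components of $\beta$ vanish identically.

Wang, Li and Huang (2008) approached this problem with splines and a group SCAD (gSCAD) penalty. Noh and Park (2010) linearized the penalty at the least squares estimator, following Zou and Li (2008), and proved the oracle property of the resulting one-step estimator for general bases. Their condition (3.1) limits the number $K$ of basis functions. For polynomials, with bounded $n_i$ and comparable subject weights, it reads $K^3/N\to0$.

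In regression on a single function, the same condition appears in Newey (1997). Cohen, Davenport and Leviatan (2013) and Belloni et al. (2015) relaxed it to $K^2\log N/N\to0$. Conversely, Xu and Zhang (2024) showed that the fit at uniform random points is exponentially unstable when $N\asymp K^{2-c}$ with $0<c\le1$. Polynomials bounded on an equally spaced grid can grow exponentially in $K^2/N$ (Coppersmith and Rivlin (1992)); see Rakhmanov (2007) and Adcock, Platte and Shadrin (2019) for refinements and other deterministic grids. All of these results concern scalar polynomials. In (1.1) each observation reveals just one random linear combination of $L$ polynomials, and the problem does not in general split into scalar ones.

Here we find the exact exponential rate at which the Gram matrix of (1.1) degenerates. The formula covers discrete, continuous and mixed covariates. It yields the exact constant in the largest $K$ for which the one-step estimator can have the oracle property, when the coefficients are Lipschitz and the errors have a Gaussian component. This limit can lie strictly below the limit for the oracle estimator, and one irrelevant binary covariate is enough to separate the two.

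Section 2 defines the estimators and Section 3 states the results. Sections 4 and 5 give examples and extensions. The proofs are in Sections 6 and 7.

## 2. One-step gSCAD with a Polynomial Basis

Let $\mathbb G_K$ be the space of $\mathbb R^L$-valued polynomials of degree less than $K$. We write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $[0,1]$. Given subject weights $w_i$, put

$$Q(g)=\sum_{i,j}w_i\{Y_{ij}-X_{ij}^\top g(t_{ij})\}^2,\qquad \|g\|_n^2=\sum_{i,j}w_i\{X_{ij}^\top g(t_{ij})\}^2,$$

and let $\langle\cdot,\cdot\rangle_n$ be the associated inner product. In the orthonormal Legendre basis $B_1,\dots,B_K$, the smallest eigenvalue of the Gram matrix is

$$\Lambda=\min\{\|g\|_n^2:g\in\mathbb G_K,\ \|g\|=1\}.$$

The dimension $L$ and the function $\beta$ are fixed, with $\|\beta_l\|>0$ for $l\le s$ and $\beta_l=0$ for $l>s$, where $1\le s<L$. The initial estimator $\hat\beta^0$ minimizes $Q$ over $\mathbb G_K$. The oracle estimator $\hat\beta^{\rm or}$ does so subject to $g_l=0$ for $l>s$. The one-step estimator $\hat\beta$ minimizes

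$$Q(g)+\sum_{l=1}^Lp_\lambda'(\|\hat\beta_l^0\|)\,\|g_l\|.\tag{2.1}$$

Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001). Its derivative is nonnegative, equals $\lambda$ on $[0,\lambda]$, and vanishes on $[a\lambda,\infty)$, with $a>2$ fixed.

Let $r=(K\sum_in_i^2w_i^2)^{1/2}$, and let $\rho$ be the largest uniform distance from a $\beta_l$ to the polynomials of degree less than $K$. As in Noh and Park (2010), the *oracle property* means that

$$P(\hat\beta_l=0\text{ for all }l>s)\to1\quad\text{and}\quad\|\hat\beta_l-\beta_l\|=O_p(\rho+r),\quad l\le s.$$

We call a deterministic sequence $\lambda$ *admissible* if it meets their requirements $\lambda\to0$ and $\lambda/\max(r,\rho)\to\infty$.

## 3. Limits of the Oracle Property

We use the following assumptions.

**(C1)** The $t_{ij}$ are i.i.d. and independent of the i.i.d. processes $(X_i,\epsilon_i)$. Their density $f$ is bounded away from $0$ and $\infty$, and is continuous at $0$ and $1$.

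**(C2)** $|X(t)|\le C_X$ for a constant $C_X\ge1$, and $\Sigma(t)=E\{X(t)X(t)^\top\}$ is uniformly positive definite. The law $\mu_t$ of $X(t)$ is Hölder continuous in total variation at $t=0$ and $t=1$.

**(C3)** The process $\epsilon$ is independent of $X$, with mean zero and bounded variance.

**(C4)** The $n_i$ are deterministic and bounded, and the $Nw_i$ are bounded away from $0$ and $\infty$.

**(C5)** $\epsilon_i(t_{ij})=Z_i(t_{ij})+\xi_{ij}$, where the $\xi_{ij}$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of everything else.

Apart from continuity at the endpoints, (C1)–(C3) are the model assumptions of Noh and Park (2010). The continuity in (C2) is automatic for baseline or stationary covariates. Assumption (C4) allows both $w_i=1/N$ and $w_i=1/(nn_i)$, and gives $r\asymp(K/N)^{1/2}$. We need (C5) only for negative results.

The constant that governs the problem is

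$$\Gamma=\max_{t\in\{0,1\}}\ \max_{V\ne\{0\}}\ \frac{\dim V}{f(t)\,P\{X(t)\notin V^\perp\}},\tag{3.1}$$

where $V$ runs over the linear subspaces of $\mathbb R^L$. The ratio compares the number of unknown functions in $V$ with the density of observations that carry information about them. It is bounded by (C1) and (C2). The maximum is attained because $V\mapsto\mu_t(V^\perp)$ is upper semicontinuous. Let $\Gamma_{\rm or}\le\Gamma$ be the same constant for the first $s$ covariates, and write $M=K^2/N$.

**Theorem 3.1.** *Assume* (C1), (C2) *and* (C4). *If $M\to\infty$ and $M=O(\log N)$, then $M^{-1}\log(1/\Lambda)\to\Gamma$ in probability.*

Since $\Lambda$ is nonincreasing in $K$ and $M$ may diverge arbitrarily slowly, it follows that $1/\Lambda=O_p(1)$ if and only if $K^2=O(N)$. The oracle property survives beyond this point.

**Theorem 3.2.** *Assume* (C1)–(C5). *Let $\beta$ be Lipschitz, and let $K^2/(N\log N)\to\kappa\in(0,\infty)$.*

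(a) *If $2\Gamma_{\rm or}\kappa<1$, then $\|\hat\beta^{\rm or}-\beta\|=O_p(r)$. If $2\Gamma_{\rm or}\kappa>1$, then $\|\hat\beta^{\rm or}-\beta\|=N^{(\Gamma_{\rm or}\kappa-1)/2+o_p(1)}$, which is of larger order than $\rho+r$.*

(b) *If $2\Gamma\kappa<1$, the oracle property holds for every admissible $\lambda$. If $2\Gamma\kappa>1$, it fails for some admissible $\lambda$.*

(c) *If $\max(\Gamma,2\Gamma_{\rm or})\kappa<1$, the oracle property holds for some admissible $\lambda$. If $\max(\Gamma,2\Gamma_{\rm or})\kappa>1$, it fails for every $\lambda=o_p(1)$, even one chosen from the data.*

(d) *If $\Gamma>\Gamma_{\rm or}$ and $\Gamma\kappa>1$, then $P(\hat\beta_l=0\text{ for all }l>s)\to0$ for every $\lambda=o_p(1)$.*

In particular, in the range

$$1/\Gamma<\kappa<1/(2\Gamma_{\rm or})\tag{3.2}$$

the oracle estimator converges at rate $r$, while no vanishing penalty level selects the true model.

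If the exact constant is not required, the Lipschitz assumption can be removed.

**Theorem 3.3.** *Assume* (C1)–(C4). *There is $\kappa_0>0$, not depending on $\beta$, such that the oracle property holds for every admissible $\lambda$ whenever $K^2\le\kappa_0N\log N$.*

For coefficients that are Hölder of order $\alpha$, the rate-optimal choice is $K\asymp N^{1/(2\alpha+1)}$. The condition $K^3/N\to0$ then requires $\alpha>1$, whereas Theorem 3.3 covers $\alpha\ge1/2$.

## 4. Examples

Let the covariate law be constant in time, and put $f_*=\min\{f(0),f(1)\}$. Continuous covariates are taken to have a joint density given any binary covariate, and $p\le1/2$ is the probability of the rarer value of the binary covariate. In each design below, the only proper subspaces of positive probability are the two determined by the binary covariate, if there is one. This makes (3.1) easy to evaluate.

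| Relevant covariates | Irrelevant covariates | $f_*\Gamma$ | $f_*\Gamma_{\rm or}$ | (3.2) is nonempty when |
|---|---|---|---|---|
| intercept, $s-1$ continuous | $L-s$ continuous | $L$ | $s$ | $L>2s$ |
| intercept | one binary | $1/p$ | $1$ | $p<1/2$ |
| intercept, one continuous | one binary, one continuous | $\max(4,1/p)$ | $2$ | $p<1/4$ |

The last row has the structure of the CD4 example of Noh and Park (2010), where the binary covariate is smoking status.

Those authors also asked whether iterative algorithms find the desired local minimizer of $Q(g)+\sum_lp_\lambda(\|g_l\|)$. Consider the first design under the assumptions of Theorem 3.2, with $\kappa$ in (3.2) and $\lambda$ admissible. By Theorem 3.2(a) and (7.3) below, $\hat\beta^{\rm or}$ is a local minimizer with probability tending to one. However, (3.1) is attained at $V=\mathbb R^L$, so Lemma 7.1 shows that every $\|\hat\beta_l^0\|$ diverges. All the penalty weights then vanish. Thus $\hat\beta^0$ is a fixed point of both the local linear and the local quadratic iteration, run without a cut-off, and further steps do not help.

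## 5. Extensions

The failure in (3.2) arises in short intervals at the ends of $[0,1]$, and it can be repaired. Define

$$D=M\log^2M,\qquad x=(D/K)^2,\qquad\mathcal T_0=[x,1-x],\tag{5.1}$$

and let $\|\cdot\|_0$ be the norm of $L_2(\mathcal T_0)$. Suppose the weights in (2.1) are computed from $\|\hat\beta_l^0\|_0$. Under the assumptions of Theorem 3.2, Lemma 7.1 and the argument of (7.2)–(7.3) then give $P(\hat\beta=\hat\beta^{\rm or})\to1$ for every admissible $\lambda$. The modified estimator therefore has the oracle property whenever $\kappa<1/(2\Gamma_{\rm or})$.

We do not treat the critical values of $\kappa$, unbounded $n_i$, or the best $\kappa_0$ for coefficients that are not Lipschitz.

## 6. Proof of Theorem 3.1

The assumptions of Theorem 3.1 and the notation (5.1) are in force. Put $\eta=e^{-M\log M}$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

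Legendre expansion gives, for $g\in\mathbb G_K$,

$$\|g\|_\infty\le K\|g\|,\qquad\int_0^1t(1-t)|g'(t)|^2dt\le K^2\|g\|^2.\tag{6.1}$$

We also use the Remez inequality (Borwein and Erdélyi (1995, Theorem 5.1.1)) in the following form. If $g\in\mathbb G_K$ and $|g|\le1$ on $[0,1]$ outside a set of measure $\omega\le1/2$, then $\|g\|_\infty\le\exp(CK\sqrt\omega)$.

Under the substitution $t=\sin^2(\vartheta/2)$, even trigonometric polynomials in $\vartheta$ are polynomials in $t$ of the same degree. The function $\phi_j=\sin^2(j\vartheta/2)/\{j^2\sin^2(\vartheta/2)\}$ has degree $j-1$ and satisfies

$$(1-j^2\vartheta^2/12)_+\le\phi_j\le\min\{1,1/(j^2t)\}.\tag{6.2}$$

### 6.1. The interior of the interval

**Lemma 6.1.** *W.h.p., all $g\in\mathbb G_K$ satisfy*

$$\|g\|_0+K^{-1}\sup_{\mathcal T_0}|g|\le C(\|g\|_n+\eta\|g\|),\qquad\|g\|_n\le M^2\|g\|.$$

**Proof.** Fix an integer $b$ and divide $0\le\vartheta\le\pi$ into $bK$ equal parts. Their images are cells $J\subset[0,1]$, and the $k$th cell from the nearer endpoint has $N|J|\ge ck/(b^2M)$. Bernstein's inequality, applied entrywise to the independent subjects, shows that

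$$\sum_{t_{ij}\in J}w_iX_{ij}X_{ij}^\top\succeq c|J|\,\mathrm{Id},\qquad\sum_{t_{ij}\in J}w_i\le C|J|,\tag{6.3}$$

except with probability $Ce^{-cN|J|}$. Thus w.h.p. (6.3) holds in all cells with $k>M\log^{3/2}M$. Let $\mathcal T_1\supset\mathcal T_0$ be their union.

On these cells $|J|^2\le C(bK)^{-2}\min_Jt(1-t)$. By (6.1), the oscillations of any $g\in\mathbb G_{2K}$ satisfy

$$\sum_{J\subset\mathcal T_1}|J|(\operatorname{osc}_Jg)^2\le\sum_{J\subset\mathcal T_1}|J|^2\int_J|g'|^2\le Cb^{-2}\|g\|^2.$$

Comparing $g(t)$ with $g(t_{ij})$ within each cell and using (6.3), we get $\int_{\mathcal T_1}|g|^2\le C\|g\|_n^2+Cb^{-2}\|g\|^2$, with $C$ independent of $b$. For a large fixed $b$, therefore,

$$\|g\|^2\le C\|g\|_n^2+2\int_{\mathcal T_1^c}|g|^2,\qquad g\in\mathbb G_{2K}.\tag{6.4}$$

The same comparison shows that times in $\mathcal T_1$ contribute at most $C\|g\|^2$ to $\|g\|_n^2$. There are $O_p(Nx)=O_p(M\log^4M)$ other times, and by (6.1) each contributes at most $CM\|g\|^2$. This proves the second assertion.

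Now let $k=\lceil M\log M\rceil$ and $j=\lfloor K/k\rfloor$. Normalize $\phi_j^k$ to a probability density on the circle. By (6.2), its mass outside $|\vartheta|\le10/j$ is at most $C\sqrt k(\pi/10)^{2k}\le\eta$. Let $\chi$ be its convolution with the indicator of $\{\sqrt x\le|\vartheta|\le\pi-\sqrt x\}$. Then $\chi$ has degree less than $K$, and $0\le\chi\le1$.

Both $10/j$ and the angular width of $\mathcal T_1^c$ are $o(\sqrt x)$. Hence $\chi\ge1/2$ on $\mathcal T_0$ and $\chi\le\eta$ on $\mathcal T_1^c$. Applying (6.4) and (6.1) to $\chi g$ proves the first assertion. ∎

### 6.2. Interpolation along prescribed directions

A *node* is a pair $(y,v)$ with $0<y\le1$, $v\in\mathbb R^L$ and $0<|v|\le C_X$. For a finite set $I$ of nodes with distinct positions, define

$$G(y,z)=\log\frac{y+z}{|y-z|},\qquad U_I(y)=\sum_{i\in I}G(y_i,y),\qquad\mathcal E(I)=\sum_{\{i,j\}\subset I}G(y_i,y_j).$$

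We recall the Blaschke–Potapov product of $I$; see Ball, Gohberg and Rodman (1990). Start with $\Theta_\emptyset=\mathrm{Id}$. To add a node $(y,v)$, put $q=\Theta_I(y)^\top v$ and

$$\Theta_{I\cup(y,v)}(z)=\Theta_I(z)\Big\{\mathrm{Id}+\Big(\frac{z-y}{z+y}-1\Big)\frac{qq^\top}{|q|^2}\Big\}.\tag{6.5}$$

By induction, $\Theta_I$ is unitary on the imaginary axis and contractive on the right half-plane $\mathbb H$. Moreover

$$|\det\Theta_I(y)|=e^{-U_I(y)},\qquad v_i^\top\Theta_I(y_i)=0\quad(i\in I).$$

The determinant formula ensures that $q\ne0$ at each step.

Suppose $F$ is bounded and analytic on $\mathbb H$, and $v_i^\top F(y_i)=0$ for all $i\in I$. The factors in (6.5) can then be divided out one at a time, without changing the norm of the boundary values. Hence

$$|F(y)|\le|\Theta_I(y)|\sup_{\mathbb H}|F|.\tag{6.6}$$

The same division works in the vector Hardy space $H^2(\mathbb H)$, whose normalized scalar reproducing kernel is $k_y(z)=\sqrt{2y}/(z+y)$. It shows that $\Theta_IH^2$ is the orthogonal complement of $\{k_{y_i}v_i:i\in I\}$. The distance from $k_yv$ to the span of these vectors is therefore $|\Theta_I(y)^\top v|$. In particular, this number and $|\Theta_I(y)|$ do not depend on the ordering of $I$.

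Let $\operatorname{vol}(I)$ be the volume of the parallelepiped spanned by the $k_{y_i}v_i$, and set $\Delta(I)=\log\operatorname{vol}(I)+\mathcal E(I)/L$. Then

$$\Delta(I\cup(y,v))-\Delta(I)=\log|\Theta_I(y)^\top v|+U_I(y)/L.\tag{6.7}$$

Fix $\delta\le1/2$ and put $\ell=\log(2/\delta)$. Call $I$ *separated* if its positions are at least $\delta$ apart. Two such positions have $G\le\ell$.

**Lemma 6.2.** *If $I$ is separated, then $\Delta(I)\le C|I|\ell$.*

**Proof.** In the scalar case with all $v_i=1$, (6.7) gives $\operatorname{vol}(I)=e^{-\mathcal E(I)}$. In general, expand each $v_i$ in coordinates and use multilinearity of the exterior product. This gives

$$\operatorname{vol}(I)\le(LC_X)^{|I|}\max\exp\Big\{-\sum_{l=1}^L\mathcal E(I_l)\Big\},$$

where the maximum is over partitions of $I$ into $I_1,\dots,I_L$. The kernel

$$G_\delta(y,z)=\frac12\log\frac{(y+z)^2+\delta^2}{(y-z)^2+\delta^2}=2\int_0^\infty e^{-\delta\omega}\sin(\omega y)\sin(\omega z)\frac{d\omega}\omega$$

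is positive semidefinite. With $\mathcal E_\delta(I)=\frac12\sum_{i,j\in I}G_\delta(y_i,y_j)$, the Cauchy–Schwarz inequality gives $\mathcal E_\delta(I)\le L\sum_l\mathcal E_\delta(I_l)$.

Also $G_\delta(y,y)\le C\ell$ and $0\le G-G_\delta\le\delta^2/(y-z)^2$. Thus $|\mathcal E_\delta(I')-\mathcal E(I')|\le C|I'|\ell$ for every separated $I'$. Consequently $\sum_l\mathcal E(I_l)\ge\mathcal E(I)/L-C|I|\ell$, as required. ∎

The next lemma adapts the principle behind Fekete points, that nearly maximal volume makes interpolation stable.

**Lemma 6.3.** *Let $I_0$ be a separated set of at most $m$ nodes, $m\ge1$, with $\Delta(I_0)\ge-m\ell^2$. There is a set $\mathcal B$ of measure at most $Cm\delta$ with the following property. If $F$ is analytic on $\mathbb H$, $|F|\le1$, and*

$$|v_i^\top F(y_i)|\le\exp\{-U_{I_0\setminus i}(y_i)/L\}\quad\text{for all }i\in I_0,$$

*then $|F(y)|\le\exp\{-U_{I_0}(y)/L+C\sqrt m\,\ell^2\}$ for all $y\in(0,1]\setminus\mathcal B$.*

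**Proof.** Put $\tau=\sqrt m\,\ell^2$, and choose $I\subset I_0$ to maximize $\Delta(I)+\tau|I|$. Comparison with $I_0$ and Lemma 6.2 give $\Delta(I)\ge-m\ell^2$ and $|I_0\setminus I|\le C\sqrt m$. Comparison with $I\setminus i$ and (6.7) show that $q_i=\Theta_{I\setminus i}(y_i)^\top v_i$ satisfies

$$|q_i|\ge\exp\{-\tau-U_{I_0\setminus i}(y_i)/L\},\qquad i\in I.\tag{6.8}$$

Let $\mathcal B_0$ be the $\delta$-neighborhood of the positions of $I_0$. Let $\mathcal B_1$ consist of the $y\in(0,1]\setminus\mathcal B_0$ at which $\log|\Theta_I(y)|+U_I(y)/L>C_1\tau$.

Suppose $\mathcal B_1$ contains $j=\lceil\sqrt m\rceil$ points at least $\delta$ apart. Add them to $I$ successively, each with a unit vector that maximizes (6.7). By (6.5), an addition lowers $\log|\Theta(y)|$ at any of the other points by at most $\ell$. So each addition raises $\Delta$ by at least $C_1\tau-j\ell$. We obtain a separated set of at most $3m$ nodes with $\Delta\ge(C_1-5)m\ell^2$. For large $C_1$ this contradicts Lemma 6.2. Hence $\mathcal B=\mathcal B_0\cup\mathcal B_1$ has measure at most $Cm\delta$.

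For $i\in I$, define

$$F_i(z)=\Theta_{I\setminus i}(z)\,q_i\,\frac{v_i^\top F(y_i)}{|q_i|^2}.$$

By (6.8), $|F_i(z)|\le e^\tau|\Theta_{I\setminus i}(z)|\le e^\tau$. The function $F-\sum_iF_i$ satisfies the conditions for (6.6). For $y\notin\mathcal B$ we also have $|\Theta_{I\setminus i}(y)|\le e^\ell|\Theta_I(y)|$, so

$$|F(y)|\le(1+2me^{\tau+\ell})|\Theta_I(y)|\le\exp\{C\tau-U_I(y)/L\}.$$

Finally, $U_I(y)\ge U_{I_0}(y)-C\sqrt m\,\ell$ for such $y$. ∎

### 6.3. The upper bound for $1/\Lambda$

The constant $\Gamma$ enters through the base packing theorem of Edmonds (1965). It states that a finite family of vectors contains $j$ disjoint bases of $\mathbb R^L$ if and only if, for every subspace $W$, at least $j\operatorname{codim}W$ of the vectors lie outside $W$.

**Lemma 6.4.** *For $\gamma>\Gamma$ there are a probability measure $\bar\mu$ on $\mathbb R^L\setminus\{0\}$ and a number $\pi_0>L/\{\gamma f(0)\}$ such that $\pi_0\bar\mu\le\mu_0$ and, for every invertible matrix $A$,*

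$$\int\log|A^\top v|\,\bar\mu(dv)\ge L^{-1}\log|\det A|-C.$$

**Proof.** By (3.1), $\mu_0(W^c)\ge\operatorname{codim}W/\{\Gamma f(0)\}$ for every subspace $W$. Take $\gamma'\in(\Gamma,\gamma)$, draw $k$ independent vectors from $\mu_0$, and put $j=\lceil k/\{\gamma'f(0)\}\rceil$. Subspaces form a Vapnik–Chervonenkis class, so Edmonds' condition holds with probability tending to one as $k\to\infty$.

Fix $k$, and then $c>0$, so that with probability greater than $\gamma'/\gamma$ the sample contains $j$ disjoint bases with absolute determinants at least $c$. On that event select such bases by a fixed rule, and otherwise select nothing. Let $\pi_0\bar\mu(\cdot)$ be $k^{-1}$ times the expected number of selected vectors in a set. This measure is at most $\mu_0$, and its mass exceeds $L/\{\gamma f(0)\}$.

By Hadamard's inequality, each selected basis satisfies $\sum_l\log|A^\top v_l|\ge\log|\det A|+\log c$. Averaging completes the proof. ∎

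To transfer Section 6.2 to polynomials, use the maps

$$t(y)=\frac{x(1-y^2)}{1-xy^2},\qquad\zeta(y)=\frac{1-\sqrt x\,y}{1+\sqrt x\,y}.\tag{6.9}$$

The map $\zeta$ sends $\mathbb H$ onto the unit disc, and $t$ is an affine function of $\zeta+\zeta^{-1}$. The map $t$ sends the imaginary axis into $[x,1]$. It sends $(0,1]$ onto $[0,x)$, with $|t'(y)|=2xy\{1+O(x)\}$ there.

**Lemma 6.5.** *Let $\gamma>\Gamma$. W.h.p., all $g\in\mathbb G_K$ satisfy*

$$\|g\|_0\le C\|g\|_n,\qquad\|g\|+K^{-1}\|g\|_\infty\le e^{\gamma M/2}\|g\|_n.$$

**Proof.** *Step 1: a target density.* Put $h=\gamma M/(2D)$, which tends to zero, and $c_u=(1-h^2u^2)^{1/2}$. Define

$$\nu(y)=\frac{2D}\pi\int_0^1\frac{y\,\mathbf 1(y<c_u)}{(c_u^2-y^2)^{1/2}}\,du,\qquad0<y\le1.$$

This is an endpoint version of the constrained equilibrium density for equally spaced grids (see Rakhmanov (2007)). Direct integration gives $\nu(y)\le Dy/h$ and $\int\nu\le2D/\pi$.

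We use the identity

$$\frac1\pi\int_0^cG(y,z)\frac{z\,dz}{(c^2-z^2)^{1/2}}=y-(y^2-c^2)_+^{1/2}.$$

To verify it, write the left side as $-(c/\pi)\int_0^\pi\log|y-c\cos\vartheta|\cos\vartheta\,d\vartheta$ and put $y=c(\omega+\omega^{-1})/2$ with $|\omega|\le1$. The logarithm is a constant minus $2\operatorname{Re}\sum_{k\ge1}\omega^k\cos(k\vartheta)/k$, so the left side equals $c\operatorname{Re}\omega$, as claimed. Integrating the identity over $c=c_u$ yields

$$2Dy-\gamma M/2\le\int_0^1G(y,z)\nu(z)\,dz\le2Dy,\qquad0<y\le1.\tag{6.10}$$

*Step 2: selection of observations.* Consider the pairs $(t_{ij},X_{ij})$ with $t_{ij}<x$. Those from subject $i$ form a point process within total variation distance $O(x^{1+c})$ of a Poisson process with intensity $n_if(t)\,dt\,\mu_0(dv)$. This follows from (C2) and the $O(x^2)$ probability of two such visits. Since $Nx^{1+c}\to0$, we may treat all these pairs as a Poisson process with intensity $Nf(t)\,dt\,\mu_0(dv)$.

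We have $2Nx/\gamma=D/h$. By Lemma 6.4, the intensity in the variable $y$ is eventually at least $(LDy/h)\,dy\,\bar\mu(dv)$. Independent thinning thus gives a Poisson set $I_0$ of nodes with intensity $L\nu(y)\,dy\,\bar\mu(dv)$.

Take $m=LD$ and $\delta=M^{-3}$. W.h.p. $|I_0|\le m$. Also w.h.p. $I_0$ is separated, because the expected number of close pairs is $O(\delta D^2/h)=o(1)$. Condition on such positions. By Lemma 6.4 with $A=\Theta_I(y)$, each increment (6.7) has conditional mean at least $-C$, so $E\Delta(I_0)\ge-Cm$. Since $\Delta(I_0)\le Cm\ell$ by Lemma 6.2, Markov's inequality gives

$$P\{\Delta(I_0)<-m\ell^2\}\le C/\ell\to0.$$

Now remove the conditioning. Uniformly in $y$, the cumulants of $U_{I_0}(y)$ of order at most six are $O(D/h)=O(M\log^4M)$. By the sixth moment bound, $U_{I_0}(y)$ differs from its mean by more than $M^{3/4}$ with probability $O(M^{-3/2}\log^{12}M)$. Combine this with (6.10), using Mecke's formula for the first assertion below and Fubini's theorem for the second. W.h.p.,

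$$U_{I_0\setminus i}(y_i)/L\le2Dy_i+M^{3/4}\quad\text{for all }i\in I_0,\tag{6.11}$$

$$U_{I_0}(y)/L\ge2Dy-\gamma M/2-M^{3/4}\quad\text{outside a set of measure }1/M.\tag{6.12}$$

*Step 3: application to polynomials.* Given $g\in\mathbb G_K$, let $k=\lceil M\rceil$ and

$$F(y)=\zeta(y)^{K+k}\{1-t(y)\}^kg(t(y)),\qquad S=CK(\|g\|_n+\eta\|g\|).$$

The function $F$ is a polynomial in $\zeta$. Since $x^k\le\eta$, Lemma 6.1 and (6.1) give $|F|\le S$ on the imaginary axis, and hence on $\mathbb H$.

On $(0,1]$, the factor multiplying $g$ is $\exp\{-2Dy+o(1)\}$. Moreover $|X_{ij}^\top g(t_{ij})|\le C\sqrt N\|g\|_n$. Thus $|v_i^\top F(y_i)|\le Se^{-2Dy_i}$ for $i\in I_0$. By (6.11), Lemma 6.3 applies to $F/\{S\exp(M^{3/4})\}$. With (6.12) it gives

$$|g(t)|\le Se^{\gamma M/2+o(M)}$$

on $[0,x)$, outside a set of measure $O(x/M)$. The same argument applies at the other endpoint, and $|g|\le S$ on $\mathcal T_0$. Since $K(x/M)^{1/2}=o(M)$, the Remez inequality extends the bound to all of $[0,1]$. Therefore

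$$\|g\|\le\|g\|_0+\sqrt{2x}\,\|g\|_\infty\le e^{\gamma M/2+o(M)}(\|g\|_n+\eta\|g\|).$$

As $\eta e^{\gamma M}\to0$, the last term can be absorbed on the left, and it follows that $\eta\|g\|\le\|g\|_n$. This gives all the assertions, with an extra factor $e^{o(M)}$ in the second. That factor can be dropped because $\gamma>\Gamma$ was arbitrary. ∎

### 6.4. The lower bound for $1/\Lambda$

**Lemma 6.6.** *Let* (3.1) *be attained at $(t_0,V)$, let $u\notin V^\perp$, and let $\gamma<\Gamma$. W.h.p. there is $g\in\mathbb G_K$ with $\|g\|_n\le1$ and $|u^\top g(t_0)|\ge Ke^{\gamma M/2}$.*

**Proof.** By symmetry take $t_0=0$. We use only polynomials with values in $V$. Identify $V$ with $\mathbb R^d$, and replace $u$ and the covariates by their projections on $V$. In this proof, use (6.9) with $x=\{\Gamma M/(2K)\}^2$.

Let $I$ consist of all observations with $t_{ij}<x$ and nonzero projected covariate. We have $\int_0^1yG(1,y)\,dy=1$ and $Nx=\Gamma^2M/4$. Hence

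$$EU_I(1)=\{1+o(1)\}\,2Nxd/\Gamma=\{1+o(1)\}\,d\Gamma M/2,\qquad\operatorname{Var}U_I(1)=O(M).\tag{6.13}$$

Regard the $d\times d$ matrix $F=\Theta_I(y)/(1+y)$ as an analytic function of $\zeta$ in the disc. At $y=\mathrm i\omega$, the element of arc length on the circle is at most $2\sqrt x\,d\omega$. So the squared $H^2$-norm of $F$ on the disc is at most $C\sqrt x$.

Put $j=\lfloor K/M\rfloor$ and $k=K-j$. Expand $\zeta^{-k}F=\sum_{i\ge-k}A_i\zeta^i$, and define

$$R=A_0+\sum_{i=1}^kA_{-i}(\zeta^i+\zeta^{-i}).$$

This is a real matrix polynomial in $t$ of degree at most $k$. The difference $R-\zeta^{-k}F$ is a power series whose squared coefficients sum to at most $C\sqrt x$. Since $1-\zeta^2\ge\sqrt x\,y$ on $(0,1]$, the Cauchy–Schwarz inequality and Parseval's identity give

$$|R-\zeta^{-k}F|^2\le C/y\quad(0<y\le1),\qquad\int_x^1|R(t)|^2t^{-1/2}dt\le C\sqrt x.\tag{6.14}$$

We claim that

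$$\sup_{|v|=1}\|\phi_jRv\|_n=O_p(M/K).\tag{6.15}$$

At an observation with $t_{ij}<x$ we have $X_{ij}^\top F=0$, so $|X_{ij}^\top R|^2\le C/y_{ij}$. These observations contribute $O_p(x)=O_p(M^2/K^2)$ to the squared norm.

Next condition on the covariate processes and on the times below $x$, with their indices. This fixes $R$, and the remaining times have bounded densities on $[x,1]$. By (6.2), $\phi_j^2\le1/(j\sqrt t)$. Their expected contribution is therefore at most $C\sqrt x/j=O(M^2/K^2)$, by (6.14). This proves (6.15).

By (6.14), $R(0)=\Psi+O(1)$, where $\Psi=\zeta(1)^{-k}\Theta_I(1)/2$. By (6.13),

$$d^{-1}\log|\det\Psi|\ge2k\sqrt x-U_I(1)/d-\log2=\Gamma M/2+o_p(M).$$

On the other hand, $\phi_jRv\in\mathbb G_K$ and $\phi_j=1$ at $t=0$. So (6.15) and Lemma 6.5 give $\log|\Psi|\le\Gamma M/2+o_p(M)$. It follows that every singular value of $\Psi$, and hence of $R(0)$, is $e^{\Gamma M/2+o_p(M)}$. Take $v$ parallel to $R(0)^\top u$ and normalize $\phi_jRv$. ∎

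**Proof of Theorem 3.1.** For $\gamma>\Gamma$, Lemma 6.5 gives $1/\Lambda\le e^{\gamma M}$ w.h.p. For $\gamma<\Gamma$, Lemma 6.6 with $|u|=1$ and (6.1) give $1/\Lambda\ge e^{\gamma M}$ w.h.p. ∎

## 7. Proofs of Theorems 3.2 and 3.3

Let $\Pi$ be the $L_2$-orthogonal projection onto $\mathbb G_K$, and let $\mathbf e_l$ be the $l$th coordinate vector. We work on the event $\Lambda>0$, where all three estimators are unique.

**Lemma 7.1.** *Assume* (C1)–(C4) *and $M/\log N\to\kappa\in(0,\infty)$. For $\theta>\Gamma\kappa$,*

$$\|\hat\beta^0-\beta\|_0=O_p(\rho+r),\qquad\|\hat\beta^0-\beta\|=O_p(r+N^{(\theta-1)/2}+\rho N^{\theta/2}).$$

*If also* (C5) *holds, $u$ is as in Lemma* 6.6 *and $\theta<\Gamma\kappa$, then $\|u^\top(\hat\beta^0-\beta)\|\ge N^{(\theta-1)/2}$ w.h.p.*

**Proof.** Subtract from $\beta$ a best uniform polynomial approximation. The least squares fit to the remainder has $\|\cdot\|_n\le C\rho$, so Lemma 6.5 gives the terms involving $\rho$.

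Let $g^\epsilon$ be the fit to the errors, and let $\{\psi_k\}$ be a basis of $\mathbb G_K$ that is orthonormal for $\|\cdot\|_n$. By (C3) and (C4), the coefficients of $g^\epsilon$ have covariance at most $CN^{-1}\mathrm{Id}$ given the design. The conditional mean of $|g^\epsilon(t)|^2$ is thus at most $CN^{-1}\sum_k|\psi_k(t)|^2$. By Lemma 6.5, the sum has integral at most $CK$ over $\mathcal T_0$, and is everywhere at most $LK^2e^{\gamma M}$ for any fixed $\gamma>\Gamma$. Since $xK^2=N^{o(1)}$,

$$\|g^\epsilon\|_0=O_p(r),\qquad\|g^\epsilon\|=O_p(r+N^{(\theta-1)/2}).\tag{7.1}$$

For the lower bound, choose $\gamma\in(\theta/\kappa,\Gamma)$. Let $\psi$ represent the functional $g\mapsto u^\top g(t_0)$ in $\langle\cdot,\cdot\rangle_n$. Lemma 6.6 gives $\|\psi\|_n\ge Ke^{\gamma M/2}$ w.h.p. Given everything except the $\xi_{ij}$, the variable

$$u^\top\hat\beta^0(t_0)=\sum_{i,j}w_iY_{ij}X_{ij}^\top\psi(t_{ij})$$

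is normal, with standard deviation at least $cN^{-1/2}\|\psi\|_n$. By (6.1),

$$\|u^\top(\hat\beta^0-\beta)\|\ge\|u^\top(\hat\beta^0-\Pi\beta)\|\ge K^{-1}|u^\top(\hat\beta^0-\Pi\beta)(t_0)|.$$

The bound on the normal density completes the proof. ∎

We compare the one-step and oracle estimators through the optimality conditions, as in Fan, Xue and Zou (2014). For $l>s$, let $T_l$ be the Euclidean norm of the vector with entries

$$\sum_{i,j}w_iX_{ijl}B_k(t_{ij})\{Y_{ij}-X_{ij}^\top\hat\beta^{\rm or}(t_{ij})\},\qquad k\le K.$$

If the first $s$ weights in (2.1) vanish, convexity gives

$$\hat\beta_l=0\ \ \forall l>s\iff\hat\beta=\hat\beta^{\rm or}\iff2T_l\le p_\lambda'(\|\hat\beta_l^0\|)\ \ \forall l>s.\tag{7.2}$$

Split the residual into its error and signal parts. Taking residuals is an orthogonal projection for the weighted inner product. So the error part of the vector above has conditional mean square at most $CN^{-1}\sum_k\|B_k\mathbf e_l\|_n^2=O_p(r^2)$. The signal part of the residual has weighted norm at most $C\rho$. By the second assertion of Lemma 6.1,

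$$T_l=O_p(r+M^2\rho).\tag{7.3}$$

**Proof of Theorem 3.2.** Here $r=N^{-1/4+o(1)}$, and Jackson's theorem gives $\rho=O(1/K)=O(N^{-1/2})$. Part (a) is Lemma 7.1 for the model with the first $s$ covariates.

For $l\le s$ we have $\|\hat\beta_l^0\|\ge\|\hat\beta_l^0\|_0=\|\beta_l\|+o_p(1)$. Thus (7.2) applies w.h.p. for every $\lambda=o_p(1)$. Also $T_l=O_p(r)$. We draw three conclusions.

(i) Suppose $\lambda$ is admissible and $\lambda\ge N^{(\theta-1)/2}$ eventually, for some $\theta>\Gamma\kappa$. By Lemma 7.1, the weights for $l>s$ equal $\lambda$ w.h.p. Hence $\hat\beta=\hat\beta^{\rm or}$ w.h.p.

(ii) Suppose $2\Gamma_{\rm or}\kappa>1$. By (7.2), deleting all irrelevant covariates forces $\hat\beta=\hat\beta^{\rm or}$. By (a), the oracle property then fails for every $\lambda=o_p(1)$.

(iii) Suppose $\Gamma>\Gamma_{\rm or}$, $\lambda=o_p(1)$, and $\lambda\le N^{(\theta-1)/2}$ w.h.p. for some $\theta<\Gamma\kappa$. A maximizing $V$ in (3.1) is not contained in the span of $\mathbf e_1,\dots,\mathbf e_s$, so $\mathbf e_l\notin V^\perp$ for some $l>s$. By Lemma 7.1, the $l$th weight vanishes w.h.p. But $T_l>0$ almost surely, by (C5) and $\Lambda>0$. By (7.2), an irrelevant covariate is retained w.h.p.

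If $2\Gamma\kappa<1$, every admissible $\lambda$ satisfies (i). If $\Gamma\kappa<1$, then $\lambda=1/\log N$ does. With (a), this proves the positive statements in (b) and (c).

Part (d) is (iii) with $\theta=1$. When $\Gamma=\Gamma_{\rm or}$, the negative statements in (b) and (c) follow from (ii). When $\Gamma>\Gamma_{\rm or}$, the one in (c) follows from (ii) and (d), and the one in (b) from (iii) with $\lambda=r\log N$. ∎

**Proof of Theorem 3.3.** Apply Lemmas 6.1 and 6.5 with $K_0=\lceil(\kappa_0N\log N)^{1/2}\rceil$ in place of $K$, and put $\theta=2\Gamma\kappa_0$. Since $\mathbb G_K\subset\mathbb G_{K_0}$, w.h.p. the Gram matrix has its eigenvalues in $[N^{-\theta},\log^5N]$. The proof of (7.1) is unchanged.

Take $\kappa_0$ so that $\theta\le1/4$. If $K\ge N^{1/4}$, (7.1) gives $\|g^\epsilon\|=O_p(r)$. If $K<N^{1/4}$, (6.1) gives $\|g^\epsilon\|\le2\|g^\epsilon\|_0$, with the same conclusion.

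For the signal we use the perturbation argument of Meyers (1963). The Legendre projections $\Pi$ are bounded on $L_3$ uniformly in $K$ (Pollard (1947)). By the Riesz–Thorin theorem, their $L_p$ operator norms tend to one as $p\downarrow2$, uniformly in $K$. Put $\Omega=f\Sigma$, and choose $\omega>0$ with $\sup_t|\mathrm{Id}-\omega\Omega(t)|<1$. Then $\Pi(\mathrm{Id}-\omega\Omega)$ is a strict contraction on $L_p$ for some $p>2$, uniformly in $K$.

Let $\beta^*$ be the $\Omega$-weighted projection of $\beta$ onto $\mathbb G_K$, and let $g_0$ be a best uniform approximation. Then

$$\beta^*-g_0=\Pi(\mathrm{Id}-\omega\Omega)(\beta^*-g_0)+\omega\Pi\Omega(\beta-g_0),$$

so $\|\beta-\beta^*\|_{L_p}\le C\rho$.

The vector $z$ with entries $\langle\beta-\beta^*,B_k\mathbf e_l\rangle_n$ has mean zero. The function $\sum_kB_k^2$ is at most $K^2$ and has integral $K$. Hölder's inequality therefore gives

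$$E|z|^2\le\frac CN\int\sum_kB_k^2\,|\beta-\beta^*|^2\le\frac{C\rho^2K^{1+2/p}}N\le C\rho^2N^{-2c_1},\qquad c_1=\frac{p-2}{8p}.$$

The least squares fit to $\beta-\beta^*$ thus has norm $O_p(\rho N^{\theta-c_1})$. Decrease $\kappa_0$ so that $\theta<c_1$. Then $\|\hat\beta^0-\beta\|=O_p(\rho+r)$, and the same argument in the true submodel gives $\|\hat\beta^{\rm or}-\beta\|=O_p(\rho+r)$.

It remains to bound $T_l$. Take $\beta^*$ from the submodel. For $l>s$, the $l$th block of $z$ has mean of norm $O(\rho)$ and obeys the same variance bound. The signal part of $T_l$ is at most the norm of this block plus $O_p(\rho N^{\theta-c_1}\log^5N)$. The error part is $O_p(r)$ as before, so $T_l=O_p(\rho+r)$.

For admissible $\lambda$, the weights in (2.1) are w.h.p. zero for $l\le s$ and equal to $\lambda$ for $l>s$. By (7.2), $\hat\beta=\hat\beta^{\rm or}$ w.h.p. ∎
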